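# A short proof of the tell-tale characterization of learning with subset and superset queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange, Nessel, and Zilles characterized the indexable classes learnable with subset or superset queries by families of finite tell-tale sets. This note gives a short, self-contained proof. The tell-tales are the sets of counterexamples on which a learner halts. Conversely, it suffices to ask all queries in a fixed order and wait for a tell-tale. The printed statement needs small corrections, each of which is shown to be necessary. The same authors' hierarchy of subset and superset query models then follows with three elementary classes and their complements.

**Keywords.** Query learning, indexable classes, tell-tales, inductive inference

## 1 Introduction

A pupil who proposes too narrow a rule can be refuted by an example. A pupil who proposes too broad a rule never meets an example against it, and has to decide when enough has been seen to exclude all narrower rules.

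In Gold's model of learning in the limit from positive data [4], Angluin [1] resolved this difficulty by means of *tell-tales*. These are finite subsets of a language that fit into no smaller language of the class. A learner asking superset queries [2] faces the same difficulty, but it may guess only once, and it sees only the counterexamples that the oracle chooses.

Lange, Nessel, and Zilles [7] found the appropriate condition: each language needs a whole family of tell-tales, so rich that no choice of counterexamples avoids them all. This is their Theorem 5. It answers the two questions raised in their introduction, and they infer from it that learners from text can simulate superset query learners. They omit its proof. The later papers [9, 10] develop the connection to Gold's model, in particular to conservative inference. I know of no published proof of the characterization itself, so I cannot offer a line-by-line comparison with one.

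The closest argument I know is the sketch for *restricted* queries in [7, Theorem 4]. I take from it the idea of simulating a learner on a known target and recording the negative replies. Fixing a reply to every query and extracting a small certificate is also familiar from query complexity, see [3, 5].

Two choices keep the proof short. First, all halting computations of the learner are listed at once, so no strategy of the oracle has to be constructed or analysed. Second, the universal learner simply asks $0,1,2,\ldots$. It needs neither a current candidate nor the alternating search and test phases that [7] uses already for restricted queries. The proof relies on no earlier result.

Section 3.1 proves the characterization and compares it with the printed wording. Section 3.2 derives the inclusions and separations in Theorems 2 and 3 of [7], using three classes and their complements instead of seven classes. Section 3.3 carries the proof over to two variants of the model.

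## 2 Notions and Notations

Languages are subsets of $\Sigma^*$, where $\Sigma\supseteq\{a,b\}$ is a finite alphabet. In examples, $\Sigma^*$ is identified with other domains, such as $\mathbb N$, through a computable bijection. The symbol $\subset$ denotes proper inclusion, and $\overline L=\Sigma^*\setminus L$.

An *indexing* of a class $\mathcal C$ is a list $(L_j)_{j\in\mathbb N}$ of exactly its languages such that "$w\in L_j$" is decidable in $w$ and $j$. A class with an indexing is *indexable*. The indexing has *decidable inclusion* if "$L_i\subseteq L_j$" is decidable in $i$ and $j$. A family of finite sets is *recursively generable* if some algorithm, given the subscripts of a set, prints its elements and stops.

A *query learner* is an algorithm that asks about an unknown target $L\in\mathcal C$ by naming indices.

- The *superset query* $q$ is answered 'yes' if $L\subseteq L_q$, and otherwise by a counterexample from $L\setminus L_q$.
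- The *subset query* $q$ is answered 'yes' if $L_q\subseteq L$, and otherwise by a counterexample from $L_q\setminus L$.

The learner *learns* $\mathcal C$ if, for every target $L\in\mathcal C$ and every choice of counterexamples, it halts and outputs an index of $L$. As in [7], $SupQ$ and $SubQ$ consist of the classes that can be learned in this way with respect to some indexing with decidable inclusion. Replacing counterexamples by a bare 'no' gives $ResSupQ$ and $ResSubQ$.

Let $\overline{\mathcal C}=\{\overline L\mid L\in\mathcal C\}$, indexed by $(\overline{L_j})_{j\in\mathbb N}$. Since $L_q\setminus L=\overline L\setminus\overline{L_q}$, the subset query $q$ about $L$ admits the same replies as the superset query $q$ about $\overline L$. Hence

$$\mathcal C\in SubQ\iff\overline{\mathcal C}\in SupQ,\qquad \mathcal C\in ResSubQ\iff\overline{\mathcal C}\in ResSupQ.\tag{$*$}$$

The remaining notions are needed only in Section 3.2. A *text* for $L$ lists exactly the elements of $L$, possibly with pauses, so that $\emptyset$ has a text too. An *informant* lists all words, labelled by their membership in $L$. An indexable class is in $LimTxt$ ($LimInf$) if the guesses of some algorithm converge to a correct index on every text (informant) for each of its languages. For $FinTxt$ ($FinInf$), the algorithm makes a single guess, which must be correct.

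## 3 Results

### 3.1 Characterizations

In the theorem below, condition (i) says that each $T_{j,n}$ acts as a tell-tale. Condition (ii) says that an oracle cannot answer all queries without revealing one of them.

**Theorem 1** ([7, Theorem 5], corrected) *Let $\mathcal C$ be an indexable class.*

*(a) $\mathcal C\in SubQ$ iff $\mathcal C$ has an indexing $(L_j)_{j\in\mathbb N}$ with decidable inclusion and a recursively generable family $(T_{j,n})_{j,n\in\mathbb N}$ of finite sets such that, for every $j$,*

- *(i) for all $i,n$, if $T_{j,n}\subseteq\overline{L_i}\subseteq\overline{L_j}$, then $L_i=L_j$,*
- *(ii) every $W\subseteq\Sigma^*$ that meets all non-empty sets $L_i\setminus L_j$, $i\in\mathbb N$, contains some $T_{j,n}$.*

*(b) $\mathcal C\in SupQ$ iff $\mathcal C$ has an indexing $(L_j)_{j\in\mathbb N}$ with decidable inclusion and a recursively generable family $(T_{j,n})_{j,n\in\mathbb N}$ of finite sets such that, for every $j$,*

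- *(i) for all $i,n$, if $T_{j,n}\subseteq L_i\subseteq L_j$, then $L_i=L_j$,*
- *(ii) every $W\subseteq\Sigma^*$ that meets all non-empty sets $L_j\setminus L_i$, $i\in\mathbb N$, contains some $T_{j,n}$.*

*Proof:* ad (b).

*Necessity.* Let $M$ learn $\mathcal C$ with respect to an indexing $(L_j)_{j\in\mathbb N}$ with decidable inclusion. Say that a halting computation of $M$ *fits* $L_j$ if all replies in it are truthful for the target $L_j$. Its output is then an index of $L_j$.

Fitting is decidable, because inclusion and membership are, and some computation fits each $L_j$. So the computations fitting $L_j$ can be listed effectively in $j$, with repetitions allowed. Let $T_{j,n}\subseteq L_j$ be the set of counterexamples in the $n$-th of them.

For (i), let $T_{j,n}\subseteq L_i\subseteq L_j$. The same computation then fits $L_i$. Indeed, a 'yes' to a query $q$ stays truthful since $L_i\subseteq L_j\subseteq L_q$, and a counterexample to $q$ lies in $T_{j,n}\setminus L_q\subseteq L_i\setminus L_q$. So its output is an index of both $L_i$ and $L_j$.

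For (ii), run $M$ on the target $L_j$ and take every counterexample from $W$, which the assumption on $W$ permits. Then $M$ halts, and the counterexamples it has received form a set $T_{j,n}\subseteq W$.

*Sufficiency.* For $s=0,1,2,\ldots$ the learner does the following.

> Ask query $s$. If there are $j,n\le s$ such that query $j$ was answered 'yes' and all words of $T_{j,n}$ have occurred as counterexamples, output such a $j$ and stop.

Let $L\in\mathcal C$ be the target. If the learner outputs $j$, then $T_{j,n}\subseteq L\subseteq L_j$, so $L=L_j$ by (i).

Suppose it never stops, and fix $j$ with $L_j=L$. Every query is asked, so the set $W$ of all counterexamples received meets every non-empty $L_j\setminus L_i$. By (ii), $W$ contains some $T_{j,n}$. This finite set has been received by some stage $s\ge j,n$. Since query $j$ was answered 'yes', the learner stops at that stage, a contradiction.

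ad (a). Apply (b) to $\overline{\mathcal C}$ and use $(*)$. □

Both directions keep the given indexing. The proof also shows that the choice of queries never has to depend on the replies.

The wording of Theorem 1 differs from that of [7] in three places, and each change is forced. It suffices to discuss (b).

*A misprint.* The printed condition (ii) says that, if $W$ contains no $T_{j,n}$, then some non-empty $L_j\setminus L_i$ satisfies $W\cap(L_j\setminus L_i)\neq\emptyset$. For the learnable class $\{\{a\},\{a,b\}\}$ this is incompatible with (i): take $L_j=\{a,b\}$ and $W=\{a\}$. The last "$\neq$" has to be "$=$", and the condition is then the contrapositive of (ii) above.

*Non-empty sets.* In [7] all $T_{j,n}$ are required to be non-empty. If $\mathcal C$ has a least language $L_j$ under inclusion, then (ii) applies to $W=\emptyset$, so some $T_{j,n}$ must be empty.

This is the only obstacle. Replacing each $T_{j,n}$ by all the sets $T_{j,n}\cup\{w\}$, $w\in\Sigma^*$, preserves (i), and it preserves (ii) for non-empty $W$. Conversely, suppose (ii) holds for non-empty $W$. Then adding $\emptyset$ to the family at the indices of the least language, if there is one, gives (ii) for all $W$ and preserves (i). These indices form a decidable set. Thus Theorem 1 holds with non-empty $T_{j,n}$ for every class without a least language, and for all classes if $W$ is also taken non-empty.

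*Decidable inclusion.* In [7] this is part of the definition of $SupQ$, but it is not repeated in the theorem. It does not follow from (i) and (ii). To see this, consider the class of all

$$A_e=\{(e,0)\}\cup\{(e,t+2)\mid \text{machine } e \text{ halts after exactly } t \text{ steps}\},\qquad B_e=\{(e,0),(e,1)\}.$$

Assigning $\emptyset$ to $A_e$ and $\{(e,1)\}=B_e\setminus A_e$ to $B_e$ satisfies (i) and (ii). In any indexing, indices of $A_e$ and $B_e$ can be found by testing $(e,0)$ and $(e,1)$. But $A_e\subseteq B_e$ iff machine $e$ does not halt, so no indexing has decidable inclusion.

### 3.2 Separations

Theorem 1 gives a test for non-learnability that mentions neither learners nor indexings.

**Corollary 2** *Let $L\in\mathcal C$, and let $W$ meet every non-empty $L\setminus L'$, $L'\in\mathcal C$. If each finite subset of $W$ lies in some $L'\in\mathcal C$ with $L'\subset L$, then $\mathcal C\notin SupQ$.*

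*Proof:* For $L_j=L$, the set $T_{j,n}\subseteq W$ supplied by (ii) would violate (i). □

Three classes over $\mathbb N$ now suffice. Up to renaming, the first two occur in [7].

$$\mathcal C_1=\{\mathbb N\}\cup\{\mathbb N\setminus\{k\}\mid k\ge0\},$$
$$\mathcal C_2=\{\mathbb N\}\cup\{\{1,\ldots,k\}\mid k\ge1\},$$
$$\mathcal C_3=\{\mathbb N\}\cup\{\{k\}\mid k\ge0\}.$$

Their obvious indexings have decidable inclusion.

**Theorem 3** ([7, Theorems 2 and 3])

*(a) $FinTxt\subset ResSubQ\subset SubQ\subset LimInf$.*

*(b) $FinTxt\subset ResSupQ\subset SupQ\subset LimTxt$.*

*(c) The differences $ResSubQ\setminus LimTxt$, $ResSupQ\setminus SubQ$, $ResSupQ\setminus FinInf$, $FinInf\setminus SupQ$, and $FinInf\setminus SubQ$ are non-empty.*

*Proof: Inclusions.* The first argument is the standard one for finite learning, cf. [8]. Run a $FinTxt$-learner on a text for $L_j$, computed uniformly in $j$, and let $D_j$ be the set of words read before its guess. If $D_j\subseteq L_i$, the same input begins a text for $L_i$, so $L_i=L_j$. Hence $L_j\subseteq L_i$, $D_j\subseteq L_i$, and $L_j=L_i$ are equivalent. So inclusion is decidable, and with either kind of restricted query one asks $0,1,2,\ldots$ until the first 'yes'.

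The middle inclusions hold by definition. Every indexable class is in $LimInf$, by guessing the least consistent index [4].

For $\mathcal C\in SupQ$, apply Angluin's method [1] to the sets $T_{j,0}\subseteq L_j$ constructed above. Having seen the set $S$ in $s$ steps of a text for $L$, guess the least $j\le s$ with $T_{j,0}\subseteq S\subseteq L_j$, if there is one. The least index of $L$ qualifies from some point on. A smaller index $j$ is eventually excluded if $L\not\subseteq L_j$, and by (i) it never qualifies if $L\subset L_j$. So $\mathcal C\in LimTxt$.

*The class $\mathcal C_1$.* Ask restricted subset queries for $\mathbb N,\ \mathbb N\setminus\{0\},\ \mathbb N\setminus\{1\},\ldots$. The first 'yes' identifies the target, so $\mathcal C_1\in ResSubQ$. By [1], every language $L$ of a class in $LimTxt$ has a finite subset lying in no $L'\subset L$ of the class. This fails for $\mathbb N$, so $\mathcal C_1\notin LimTxt$ and hence $\mathcal C_1\notin SupQ$.

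By $(*)$, $\overline{\mathcal C_1}\in ResSupQ\setminus SubQ$. Also $\overline{\mathcal C_1}\notin FinInf$, since finitely many negative examples cannot distinguish $\emptyset$ from all singletons. Both $\mathcal C_1$ and $\overline{\mathcal C_1}$ contain two properly nested languages, so neither is in $FinTxt$.

*The class $\mathcal C_2$.* An informant identifies the target once it shows that $0\in L$, or that $k\in L$ and $k+1\notin L$ for some $k$. On a text, guess $\mathbb N$ if $0$ has occurred, and otherwise $\{1,\ldots,k\}$ for the largest $k$ seen. So $\mathcal C_2\in FinInf\cap LimTxt$. Corollary 2 with $L=\mathbb N$ and $W=\mathbb N\setminus\{0\}$ gives $\mathcal C_2\notin SupQ$. Exchanging labels and using $(*)$ gives $\overline{\mathcal C_2}\in FinInf\setminus SubQ$. In particular, the last inclusions in (a) and (b) are proper.

*The class $\mathcal C_3$.* Ask the superset query for $\{0\}$ and, given a counterexample $k$, the one for $\{k\}$. A 'yes' identifies the target, and otherwise the target is $\mathbb N$. With restricted queries, a halting computation for the target $\mathbb N$ is also truthful for every singleton not queried. So $\mathcal C_3\in SupQ\setminus ResSupQ$, and $\overline{\mathcal C_3}\in SubQ\setminus ResSubQ$ by $(*)$. □

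### 3.3 Learning with extended queries or computable oracles

For *extended* queries [7], the indexing may list a superclass of $\mathcal C$, provided that inclusion and the set $J=\{j\mid L_j\in\mathcal C\}$ are decidable. Theorem 1 and its proof carry over when targets and outputs are confined to $J$. Thus $j$ ranges over $J$, as does $i$ in (i), while $i$ in (ii) ranges over all queries.

Finally, [7] asks that oracles be computable. Decidable inclusion guarantees that computable oracles exist, and above the learner had to cope with any choice of counterexamples. One might instead demand success only when the replies are computed by an algorithm from the dialogue so far. The same proof settles this reading.

**Theorem 4** *If success is demanded only against computable oracles, then Theorem 1 holds with $W$ ranging over the recursively enumerable sets. It fails with $W$ ranging over all sets.*

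*Proof:* By duality, consider superset queries only. Three observations adapt the proof of Theorem 1.

- Every computation fitting $L_j$ arises from a computable oracle, which follows a finite table and otherwise answers truthfully with least counterexamples.
- If $W$ is recursively enumerable, counterexamples in $W$ can be found by search.
- The counterexamples that a computable oracle gives to the queries $0,1,2,\ldots$ form a recursively enumerable set.

For the second claim, take an infinite, decidable, prefix-closed set $U\subseteq\{0,1\}^*$ without a computable infinite branch; such a tree exists by Kleene [6]. Let $\mathcal C$ consist of $U$, the sets $P_u$ of all prefixes of $u$ for $u\in U$, and the sets $Q_m=\{\#\}\cup\{u\in U\mid |u|\ne m\}$ for $m\in\mathbb N$. Inclusion is decidable, since the $P_u$ are given as finite lists and the other languages are infinite and pairwise incomparable.

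Each $P_u$ and each $Q_m$ has a finite, computable list of proper sublanguages in $\mathcal C$. Assign to it all finite sets contained in none of these. This satisfies (i) and (ii). To $U$ assign all pairs of strings neither of which is a prefix of the other. Condition (i) holds because the proper sublanguages of $U$ are the chains $P_u$. A set $W$ as in (ii) meets every level $U\setminus Q_m$ of $U$. If it contains no such pair, then $W\cap U$ is an infinite branch, so $W$ is not recursively enumerable. By the first claim, $\mathcal C$ is learnable against computable oracles.

On the other hand, $U$ has an infinite branch $W$ by König's lemma. It meets all sets $U\setminus P_u$ and $U\setminus Q_m$, and each of its finite subsets lies in some $P_u\subset U$. So no family satisfies (i) and (ii) for all $W$. □
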